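# Semi-Discriminant Analysis of Many Speakers in Polynomial Time from Short Class Threads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fisher linear semi-discriminant analysis (FLsD) replaces speaker labels by class threads, i.e., groups of frames known to share one unknown speaker. This paper asks how long the threads must be for an efficient algorithm to separate all the speakers that supervised linear discriminants can separate. Frames within a thread are assumed independent and identically distributed, and each speaker has probability at least $1/K$. Suppose that every two speakers have Fisher ratio at least $J\le1$ along some direction. For every fixed $\alpha>0$, we show that threads of $O(K^\alpha J^{-1}\log(K/\varepsilon))$ frames can be clustered with error $\varepsilon$, without labels. The running time is polynomial in the dimension, $K$, $1/J$, $\log(1/\varepsilon)$ and the number of bits in the numerical range of the data. The distributions may be heavy-tailed and have unrelated covariances. The thread length does not depend on the dimension, and $\Omega(J^{-1}\log K)$ frames can be necessary even when the distributions are known. The same bound, with $J=1$, holds for pairwise linearly separable integer data with no margin assumption. The exponent of $K$ in the running time is $2^{O(1/\alpha)}$.**

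***Index Terms*—Class threads, Fisher linear discriminant analysis (FLD), mixture models, speaker clustering.**

## I. Introduction

Speaker clustering needs a distance under which segments of one speaker are close and segments of different speakers are far apart. With labels, such a distance can be built from linear discriminants. Giannakopoulos and Petridis [1] observed that a recording offers a substitute for labels: the frames of a short window form a *class thread*, whose speaker is unknown but fixed. Their method, FLsD, extends relevant component analysis [2] and approximates the FLD subspace when thread means are close to speaker means.

This leaves open whether short threads can replace labels in the clustering task itself, and there are two obstacles. First, FLD pools the covariances of all speakers. A direction that separates two speakers is lost if a third speaker varies widely along it. Second, the discriminant subspace of $k$ speakers can have $k-1$ dimensions. Noise accumulates over these dimensions, so Euclidean comparison needs much longer windows than a single discriminant does.

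Earlier work on grouped samples does not remove both obstacles. For two separable classes, co-training [3] learns a linear separator in polynomial time from two conditionally independent views [4], or from weakly dependent views for centered data with a margin [5]. Arbitrary mixtures of $k$ distributions are identifiable from groups of $2k-1$ samples [6], but this gives no efficient algorithm. Three-view moment methods are efficient under a rank condition on the class means [7], [8].

A second line of work reduces the dependence on $k$ through higher moments. Sum-of-squares methods cluster at separation $k^\alpha$ [9], [10], and a similar trade-off is known for batches in mixed linear regression [11]. These results need certifiably bounded higher moments, and they measure separation against one bound on the spread of all classes in all directions. Polylogarithmic separation suffices for spherical Gaussians and for translates of one Poincaré distribution [12]; see also [13]. Recent results on persistent labels treat two isotropic Gaussians [14] or two members of an exponential family [15]. Without threads, Gaussian mixtures with unknown covariances require $d^{\Omega(k)}$ resources in the statistical query model [16].

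We show that both obstacles can be removed when each thread consists of independent frames of one speaker. Let every speaker have probability at least $1/K$, and fix $\alpha>0$. The contributions are the following.

- Suppose that, for every two speakers, some affine function has hinge loss at least $\Delta$ below that of the best constant. Then threads of $O(K^\alpha\Delta^{-2}\log(K/(\Delta\varepsilon)))$ frames can be clustered with error $\varepsilon$. The time is polynomial in the dimension, $K/\Delta$, $\log(1/\varepsilon)$ and the bit range (Theorem 1).
- If all pairwise Fisher ratios are at least $J\le1$, the length is $O(K^\alpha J^{-1}\log(K/\varepsilon))$. For constant $\varepsilon$, this is within a factor $O(K^\alpha)$ of what is needed in the worst case with known distributions (Corollary 1 and Proposition 1).
- The theorem also covers separable integer data without a margin, and Gaussians with different unknown covariances that are separated in total variation (Corollaries 2 and 3).

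We know of no earlier algorithm that, under the Fisher or the separability condition, is polynomial in both the dimension and $K$ with a thread length independent of the dimension.

Three ingredients are borrowed. Enlarging a predictor until it passes tests built from its own output comes from multicalibration [17], [18]. Rescaling after outlier removal comes from [19], [20]. Isolating components by polynomial reweighting appears in [21]. The two steps specific to this paper are Lemmas 3 and 5. The first shows that if the fitted densities of two speakers lie between two known, nearby functions, then a new feature increases the FLsD criterion. The second finds such functions from short threads.

Section II states the main theorem and develops an iterated form of FLsD. Section III gives the clustering algorithm and proves the theorem. Section IV compares the result with supervised discrimination, and Section V discusses its limits.

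## II. Iterated Semi-Discriminant Analysis

### A. Background and Main Result

There are $k$ speakers, with distributions $P_c$ on $\mathbb R^d$ and probabilities $w_c\ge1/K$. The integer $K\ge2$ is known, while $k\le K$ need not be. A *thread* of length $m$ is generated by drawing a speaker $c$ and then $m$ independent frames from $P_c$. Different threads are independent. We write $\mathcal E_c$ for expectation under $P_c$, and $\mathcal E$ for expectation under $P=\sum_cw_cP_c$.

*Assumption 1:* There are known numbers $\Delta\in(0,1]$ and $b\ge1$ such that:

a) for all $c\ne c'$, some $s(x)=\langle u,(1,x)\rangle$ with $\|u\|\le2^b$ satisfies
$$\mathcal E_c(1-s)_++\mathcal E_{c'}(1+s)_+\le2-\Delta;\tag{1}$$

b) $P_c(\|x\|>2^b)\le\Delta/20$ for all $c$.

The best constant gives the value $2$ in (1). Thus part a) says that a supervised linear classifier has some advantage on each pair of speakers. The running time will be polynomial in $b$, so the margin may be exponentially small.

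Throughout, $M=K/\Delta$. The letter $C$ denotes a number of size $2^{O(1/\alpha)}$ that depends only on $\alpha$ and may change between occurrences. Time counts operations on real numbers, with a symmetric eigendecomposition counted as polynomially many operations.

*Theorem 1:* Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2)$. Suppose that Assumption 1 holds and that
$$m\ge CK^\alpha\Delta^{-2}\log(M/\varepsilon).\tag{2}$$
Algorithm 1 uses $(db\log(2/\varepsilon))^{O(1)}M^C$ unlabeled threads and time, where the exponent $O(1)$ is absolute. With probability at least $1-\varepsilon$, it returns $k$ and a rule for labeling threads, evaluable within the same time bound. Up to renaming the speakers, the rule errs on a new thread of any given speaker with probability at most $\varepsilon$.

The proof uses the following parameters:
$$T=\lceil4/\alpha\rceil,\qquad p_t=2T\,2^{T-t}\quad(0\le t\le T),$$
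$$\ell=\frac{\Delta K^{-\alpha/4}}{200},\qquad \tau=\frac{\ell K^{-\alpha/4}}{250},\qquad \eta=\frac{\tau}{100p_0},$$
$$L=K\sqrt{3/\eta},\qquad \lambda=\frac{\eta^2}{9KL^2},\qquad \Theta=\frac L{\sqrt\lambda},$$
$$\kappa=\frac{\eta}{64(d+1)^2bL\sqrt K},\qquad \gamma_1=\frac{\Delta\eta\kappa\lambda}{600},\qquad \gamma=\frac{\gamma_1\eta}{2(d+1)KL\Theta}.$$
Only the last line depends on $d$ or $b$. The thread length is governed by $\tau$.

Every estimate below is computed from averages of bounded functions over fresh threads. We argue as though all estimates have their stated accuracy, and account for failures in Section III-C.

### B. Growing the Feature Vector

For a feature vector $F:\mathbb R^d\to[-1,1]^r$, define the uncentered scatter matrices and the regularized trace criterion
$$S_m=\mathcal E[FF^\top],\qquad S_b=\sum_cw_c(\mathcal E_cF)(\mathcal E_cF)^\top,$$
$$\mathcal J(F)=\operatorname{tr}\big((S_m+I)^{-1}S_b\big).$$
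These can be estimated without labels, because $S_b$ is the mean of $F(x_1)F(x_2)^\top$ over two frames of a thread. A *test* is a function $g:\mathbb R^d\to[-1,1]$.

*Lemma 1:* We have $0\le\mathcal J(F)\le K$. From estimates of $S_m$ and $S_b$ of accuracy $(\gamma/(rK))^{O(1)}$, one can compute a linear image $\phi(x)\in\mathbb R^K$ of $F(x)$ with $\mathcal E\|\phi\|^2\le2K$ and the following property. There are vectors $a_c$ with $\|a_c\|\le\sqrt K$ such that, writing $\rho_c=\langle a_c,\phi\rangle$, every test $g$ satisfies either
$$|\mathcal E_cg-\mathcal E[\rho_cg]|\le\gamma\quad\text{for all }c,\tag{3}$$
or $\mathcal J((F,g))\ge\mathcal J(F)+\gamma^2/(8K)$.

The proof is in the Appendix. A test *passes* if (3) holds and *fails* otherwise. The function $\rho_c$ is a fitted version of $dP_c/dP$. It may take negative values, and the algorithm does not know $a_c$.

Each linear combination $f$ of tests used below has coefficients of absolute sum at most $\gamma_1/\gamma$. If those tests pass, then
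$$|\mathcal E_cf-\mathcal E[\rho_cf]|\le\gamma_1.\tag{4}$$

We next express $\rho_c$ through speaker means, whose moments can be estimated from threads. Put
$$\phi^\circ=\phi\,\mathbf 1\{\|\phi\|\le L\},\qquad \mu_c=\mathcal E_c\phi^\circ,\qquad \Sigma=\mathcal E[\phi^\circ\phi^{\circ\top}].$$
Let $\hat\Sigma\succeq0$ be an estimate with $\|\hat\Sigma-\Sigma\|\le\lambda$, and define
$$\Omega=\{\|\phi\|\le L,\ \phi^\top(\hat\Sigma+\lambda I)^{-1}\phi\le L^2\},\qquad \theta=(\hat\Sigma+\lambda I)^{-1}\phi\,\mathbf 1_\Omega.$$

*Lemma 2:* We have $\|\theta\|\le\Theta$ and $P_c(\Omega)\ge1-\eta$. If the coordinates of $\phi^\circ/L$ pass, then for every $c$,
$$|\rho_c(x)-\langle\mu_c,\theta(x)\rangle|\le\eta\quad\text{on }\Omega.\tag{5}$$

*Proof:* The first bound follows from $\hat\Sigma+\lambda I\succeq\lambda I$. Since $\Sigma\preceq\hat\Sigma+\lambda I$, Markov's inequality gives $1-P(\Omega)\le3K/L^2=\eta/K$. The second bound follows because $P_c\le KP$.

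By (4), $\|\mu_c-\Sigma a_c\|\le\sqrt K\gamma_1\le\sqrt K\lambda$. Hence $\|(\hat\Sigma+\lambda I)a_c-\mu_c\|\le3\sqrt K\lambda$. Taking the inner product with $\theta(x)$ bounds the error in (5) by $3\sqrt K\lambda\Theta=\eta$. ∎

### C. Brackets and New Features

*Definition 1 (Bracket):* A bracket is a pair of known functions $(\bar\rho,U)$ with $U\ge\eta$. It *contains* speaker $c$ if $|\rho_c-\bar\rho|\le U$ everywhere on $\Omega$. Its *width* is $\mathcal EU$.

The inequality is required pointwise because a discriminant can be very large on a rare event.

*Lemma 3:* Given a bracket, one can construct a list of tests with polynomially many samples and operations in $d$, $b$, $K$ and $1/\eta$. If the bracket has width at most $\Delta/50$ and contains two speakers, then some test in the list fails.

*Proof:* Let $\Omega'=\Omega\cap\{\|x\|\le2^b\}$ and $R_0=\Omega'\cap\{\bar\rho\ge2U\}$. The outlier removal procedure in the Appendix gives a set $R\subseteq R_0$ and an invertible matrix $G$. With $z(x)=G(1,x)\mathbf 1_R(x)$, they satisfy
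$$P(R_0\setminus R)\le\frac{\eta}{L\sqrt K},\qquad \|z\|\le1,\qquad \mathcal E[zz^\top]+4^{-b}GG^\top\succeq\frac\kappa2I.\tag{6}$$
Let $\chi=1/(\bar\rho+U)$ on $R$ and $\chi=0$ elsewhere. The tests are
$$\mathbf 1_{\Omega'},\qquad z_iz_j,\qquad \eta\chi\phi_j/L,\qquad \eta\chi\phi_jz_i/L.$$

Suppose that they all pass and that the bracket contains $c\ne c'$. Set $f=\chi\rho_{c'}$ and $f'=\chi\rho_c$. On $R$, both lie in $[1/3,1]$, and $\rho_c\ge\eta$. Moreover,
$$\rho_cf=\rho_{c'}f'.\tag{7}$$

We first show that these weights retain most of the mass. On $R_0$,
$$\frac{\rho_c\rho_{c'}}{\bar\rho+U}\ge\frac{(\bar\rho-U)^2}{\bar\rho+U}\ge\bar\rho-3U\ge\rho_c-4U.$$
On $\Omega'\setminus R_0$ we have $\rho_c-4U\le0$. Also $\rho_c\le L\sqrt K$ on $\Omega$. By (4), (6), Lemma 2 and Assumption 1b),
$$\mathcal E[\rho_cf]\ge\mathcal E[\rho_c\mathbf 1_{\Omega'}]-4\mathcal EU-\eta\ge1-\frac\Delta{20}-\frac{4\Delta}{50}-3\eta\ge1-\frac\Delta5.$$
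Thus $\mathcal E_cf$ and $\mathcal E_{c'}f'$ are both at least $1-\Delta/5-\gamma_1$.

Take $s$ and $u$ from (1). Write $u=\sigma G^\top v$ with $\|v\|=1$ and $\sigma>0$. Then $s=\sigma g$ on $R$, where $g=\langle v,z\rangle$. By (4) and (7),
$$|\mathcal E_c[fs]-\mathcal E_{c'}[f's]|\le2\sigma\gamma_1.\tag{8}$$
Since $0\le f,f'\le1$,
$$2-\Delta\ge\mathcal E_c[f(1-s)]+\mathcal E_{c'}[f'(1+s)]\ge2-\frac{2\Delta}5-2\gamma_1-2\sigma\gamma_1.$$
It follows that
$$\sigma\ge\frac{\Delta}{4\gamma_1}\ge\frac{150}{\eta\kappa}.\tag{9}$$

We now bound $\sigma$ from above. Since $\|G^\top v\|\le2^b/\sigma$, equations (6) and (9) give $\mathcal Eg^2\ge\kappa/4$. Hence $\mathcal E_cg^2\ge\eta\kappa/4-\gamma_1$. By (1), both $\mathcal E_c[f(-s)_+]$ and $\mathcal E_{c'}[f's]$ are at most $2$. Using $|g|\le1$ and (8),
$$\frac\sigma3\Big(\frac{\eta\kappa}4-\gamma_1\Big)\le\mathcal E_c[f|s|]\le6+2\sigma\gamma_1.$$
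This gives $\sigma\le144/(\eta\kappa)$, contradicting (9). ∎

## III. Speaker Clustering Using Short Threads

The algorithm maintains a feature vector and a distance between segments. While two speakers remain close in this distance, a random trial has a polynomially large chance of improving one of the two.

### A. The Distance Between Segments

*Definition 2 (Probe):* A probe consists of a known map $h:\mathbb R^d\to\mathbb R^K$ and a seminorm $N(v)=\|Vv\|_p$, with $2\le p\le p_0$, such that
$$\|h(x)\|\le\Theta/\eta,\qquad N(h(x))\le1\quad\text{for all }x.$$
The matrix $V$ may be unknown. A known function $\hat N$ must satisfy $|\hat N-N|\le\eta$ on the ball of radius $2\Theta/\eta$.

Frames beyond the number required by (2) are discarded. A *segment* $X$ is the first $n=\lfloor m/2\rfloor$ frames of a thread, and $\bar h(X)$ is the average of $h$ over it. For a collection $\mathcal P$ of probes, put
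$$\operatorname{dist}(c,c')=\max_{\mathcal P}N(\mathcal E_ch-\mathcal E_{c'}h),$$
$$\widehat{\operatorname{dist}}(X,X')=\max_{\mathcal P}\hat N(\bar h(X)-\bar h(X')).$$
Both are zero if $\mathcal P$ is empty. A segment of speaker $c$ is *typical* if $N(\bar h(X)-\mathcal E_ch)\le\tau/8$ for every probe. Typical segments of speakers $c,c'$ satisfy
$$|\widehat{\operatorname{dist}}(X,X')-\operatorname{dist}(c,c')|\le\tau/3.\tag{10}$$

*Lemma 4:* If $n\ge1024p_0/\tau^2$, a fresh segment of any speaker is atypical with probability at most $\xi=|\mathcal P|\exp(-n\tau^2/512)$.

*Proof:* Let $v_i=Vh(x_i)$, so that $\|v_i\|_p\le1$. Symmetrization and Khintchine's inequality bound the mean of $N(\bar h-\mathcal E_ch)$ by
$$\frac{2\sqrt p}{n}\,\mathbb E\Big\|\Big(\sum_iv_i^2\Big)^{1/2}\Big\|_p\le2\sqrt{p/n}\le\tau/16.$$
Squares are coordinatewise, and the first inequality is the triangle inequality in $\ell_{p/2}$. Changing one frame changes the seminorm by at most $2/n$. McDiarmid's inequality and a union bound complete the proof. ∎

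The algorithm keeps $|\mathcal P|\le M^C\log(2/\varepsilon)$. We choose the constant in (2) last, so that $\xi\le\varepsilon^2M^{-C}$ with an exponent as large as is needed below.

### B. Searching for a Narrow Bracket

A *trial* takes the current $\phi$ and $\mathcal P$ and begins by drawing a segment $X_0$, the *anchor*. A thread is *accepted* if its segment $X$ has $\widehat{\operatorname{dist}}(X,X_0)\le2\tau$. Let $\pi_c$ be the acceptance probability for speaker $c$, given the anchor.

The remaining frames are independent of acceptance given the speaker. Hence, for $j\le2p_0+2$,
$$\mathbb E\big[\mathbf 1_{\rm accepted}\,\phi^\circ(x_{n+1})\otimes\cdots\otimes\phi^\circ(x_{n+j})\big]=\sum_cw_c\pi_c\,\mu_c^{\otimes j}.\tag{11}$$
Each tensor has at most $K^{2p_0+2}$ entries, and the trial estimates them to accuracy $M^{-C}$. Let $\nu$ be the sample mean of $\phi^\circ(x_{n+1})$ over accepted threads, or zero if there are none. Put
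$$\bar\rho=\langle\nu,\theta\rangle,\qquad \delta_c=\langle\mu_c-\nu,\theta\rangle.$$
Then $|\delta_c|\le2L\Theta$. We also use the constants
$$g_0=\frac{\eta}{\Theta\sqrt K},\qquad Z_0=\frac{g_0^2}{8K},\qquad A=\frac{(2L\Theta/\eta)^{2p_0}}{Z_0}\le M^C.$$

*Definition 3 (Descent):* Let $Q$ be either the constant $1$ or the polynomial $Q(\mu)=(\mu_i-\beta)^2$ with $|\beta|\le L$. A descent from $Q$ consists of the following steps.

Step 1) Estimate $Z=\sum_cw_c\pi_cQ(\mu_c)$ by $\hat Z\in[Z,Z+Z_0/4]$. Abort if $\hat Z<Z_0$. Otherwise set $\omega_c=w_c\pi_cQ(\mu_c)/\hat Z$. These weights have sum in $[1/2,1]$.

Step 2) Draw a last level $t^*$ uniformly from $\{0,\dots,T-1\}$.

Step 3) At each level $t=0,\dots,t^*$, with $p=p_t$, form
$$N(v)=\Big(\sum_c\omega_c\langle\mu_c-\nu,v\rangle^p\Big)^{1/p},\qquad \Lambda=\hat N(\theta)+2\eta,\qquad h=\theta/\Lambda.$$
Record the probe $(h,N)$. Record the coordinates of $\eta h/\Theta$ as tests. If $t<t^*$, draw a frame $x_0\sim P$ and update
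$$\omega_c\leftarrow\omega_c\big(\delta_c(x_0)/\Lambda(x_0)\big)^p.\tag{12}$$

The individual weights are never computed. At every level, $\omega_c$ is $w_c\pi_c$ times a known polynomial in $\mu_c$, with coefficients at most $M^C$. The expression for $N(v)^p$ has degree at most $2p_0+2$ in $\mu_c$. Thus (11) determines it within $\eta^p$, uniformly on the ball in Definition 2. We take $\hat N$ to be the $p$th root of the positive part of this estimate. It follows that
$$N(\theta)+\eta\le\Lambda\le N(\theta)+3\eta.\tag{13}$$
So each recorded pair is a probe, whatever the random choices were. At all levels,
$$\sum_c\omega_c\le1,\qquad \Lambda\le3L\Theta,\qquad \omega_c\le A\,w_c\pi_cQ(\mu_c).\tag{14}$$

A trial runs two descents. The first starts from $Q=1$. The second starts from $(\mu_i-\beta)^2$, with $i$ uniform in $\{1,\dots,K\}$ and $\beta$ uniform in $[-L,L]$. Let $\Lambda'$ and $\Lambda''$ be their last functions $\Lambda$, taken to be zero after an abort, and put
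$$U'=K^{\alpha/4}\Lambda'+2\eta,\qquad U''=U'+K^{\alpha/4}\Lambda''.$$
The trial returns its recorded probes and tests, the coordinates of $\phi^\circ/L$, and the tests of Lemma 3 for $(\bar\rho,U')$ and $(\bar\rho,U'')$.

A probe *splits* if $N(\mathcal E_ch-\mathcal E_{c'}h)>6\tau$ for some speakers whose current distance is at most $6\tau$. A trial *succeeds* if it returns a splitting probe or a failing test.

*Lemma 5:* Suppose that the anchor is typical, that (5) holds, and that a descent does not abort. With probability at least $M^{-C}$, the descent either records a splitting probe or a failing test, or ends with
$$\mathcal E\Lambda<\ell\quad\text{and}\quad\sum_c\omega_c\ge\tfrac12.\tag{15}$$

*Proof:* Let $c_0$ be the speaker of the anchor, and let $S=\{c:\operatorname{dist}(c,c_0)\le3\tau\}$. By (10), $\pi_{c_0}\ge1-\xi$, while $\pi_c\le\xi$ outside $S$. Our choice of $\xi$ and of the sampling accuracy therefore has two consequences:

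- The vector $\nu$ is within $\eta/\Theta$ of the convex hull of $\{\mu_c:c\in S\}$.
- By (14), the total weight outside $S$ is always at most $4L^2A\xi\le1/4$.

Imagine that the descent continues through all $T$ updates. At level $t$, define
$$\Phi_t=\sum_{c\in S}\omega_c^{1/p_t},$$
which acts as a count of the remaining speakers. Initially $\Phi_0\le K$.

Consider a level $t<T$ whose probe does not split, whose tests pass, and at which $\mathcal E\Lambda\ge\ell$. Write $p=p_t$ and
$$D_c(x)=\omega_c^{1/p}\delta_c(x)/\Lambda(x)=\omega_c^{1/p}\langle\mu_c-\nu,h(x)\rangle.$$
This function vanishes outside $\Omega$, and $|D_c|\le N(h)\le1$. For $c,c'\in S$, the absence of a split gives
$$|\mathcal E_cD_c-\mathcal E_{c'}D_c|\le N(\mathcal E_ch-\mathcal E_{c'}h)\le6\tau.$$
Applying (4) and (5) to both expectations yields
$$\mathcal E[\langle\mu_c-\mu_{c'},\theta\rangle D_c]\le6\tau+4\eta.$$
Average over $c'$ with the convex weights that approximate $\nu$. This gives $\mathcal E[\delta_cD_c]\le7\tau$. Multiplying by $\omega_c^{1/p}$,
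$$\mathcal E[\Lambda D_c^2]\le7\tau\,\omega_c^{1/p}\qquad(c\in S).\tag{16}$$

The update (12) gives speaker $c$ the weight $D_c(x_0)^p$. Since $p_{t+1}=p/2$, we have $\Phi_{t+1}=\sum_{c\in S}D_c(x_0)^2$. Summing (16) gives
$$\mathcal E[\Lambda\Phi_{t+1}]\le7\tau\Phi_t.$$

Call $x_0$ *good* if
$$\Phi_{t+1}\le\tfrac18K^{-\alpha/4}\Phi_t\quad\text{and}\quad\Lambda(x_0)\ge6p_0\eta.$$
Consider the law with density $\Lambda/\mathcal E\Lambda$ with respect to $P$. Under it, the first condition fails with probability at most $56\tau K^{\alpha/4}/\ell<1/4$, by Markov's inequality. The second fails with probability at most $6p_0\eta/\ell<1/4$. By (14), a frame drawn from $P$ is therefore good with probability at least $\ell/(6L\Theta)$. After a good update, (13) shows that the total weight is at least $(1-1/(2p_0))^p\ge1/2$.

There cannot be $T$ successive good updates. They would give $\Phi_T\le1/8$, whereas $\Phi_T\ge\sum_{c\in S}\omega_c\ge1/4$. Hence, with probability at least $(\ell/(6L\Theta))^T$, good updates lead to a level $t<T$ with a split, a failing test, or (15). The independent choice $t^*$ equals the first such level with probability $1/T$. ∎

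*Lemma 6:* If two distinct speakers have distance at most $\tau$, then a trial succeeds with probability at least $q=M^{-C}$.

*Proof:* We may assume (5), since otherwise every trial returns a failing test. Let $c_0,c_0'$ be the two speakers. With probability at least $1/(2K)$, the anchor is a typical segment of $c_0$. Then $\pi_{c_0},\pi_{c_0'}\ge1/2$, so the first descent does not abort.

By Lemma 5, with further probability $M^{-C}$, either the trial has already succeeded or the first descent ends with (15). In the latter case, its heaviest speaker $c_1$ has weight at least $1/(2K)$. Since every $p_t$ is at least $8/\alpha$,
$$|\delta_{c_1}|\le(2K)^{1/p}\Lambda'\le K^{\alpha/4}\Lambda'.$$
By (5), the bracket $(\bar\rho,U')$ contains $c_1$. Its width is at most $\Delta/200+2\eta$.

Choose $c_2\in\{c_0,c_0'\}$ different from $c_1$. If $\|\mu_{c_2}-\mu_{c_1}\|\le\eta/\Theta$, the same bracket contains $c_2$, and Lemma 3 supplies a failing test.

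Otherwise, some coordinate of the two means differs by at least $g_0$. With probability at least $M^{-C}$, the trial picks such a coordinate $i$ and a number $\beta$ with
$$|\beta-\mu_{c_1,i}|\le(4KA)^{-1/2}\le g_0/2.$$
Speaker $c_2$ then contributes at least $g_0^2/(8K)=Z_0$ to $Z$, so the second descent does not abort. By (14), the weight of $c_1$ in that descent never exceeds $1/(4K)$.

Apply Lemma 5 again. With probability at least $M^{-C}$, either the trial succeeds or the second descent ends with (15). In the latter case, its heaviest speaker $c_3$ differs from $c_1$, and $|\delta_{c_3}|\le K^{\alpha/4}\Lambda''$. The bracket $(\bar\rho,U'')$ then contains both $c_1$ and $c_3$. Its width is at most $\Delta/100+2\eta\le\Delta/50$, so Lemma 3 again supplies a failing test. ∎

### C. Obtaining the Speakers

Let $I_0=\lceil32K^2/\gamma^2\rceil+K^2$.

**Algorithm 1: Clustering by iterated FLsD**

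Step 1) Start with $F=(1)$ and $\mathcal P=\emptyset$.

Step 2) Compute $\phi$ and $\theta$. Run $\lceil8q^{-1}\log(4I_0/\varepsilon)\rceil$ independent trials.

Step 3) For each returned test $g$, estimate $\mathcal J((F,g))-\mathcal J(F)$ within $\gamma^2/(32K)$. If some estimate is at least $\gamma^2/(16K)$, append one such test to $F$ and return to Step 2.

Step 4) Otherwise, pick $\lceil2q^{-1}\log(4K^2/\varepsilon)\rceil$ of the trials uniformly with replacement, and add their probes to $\mathcal P$. Return to Step 2 unless Step 4 has been executed $K^2$ times.

Step 5) Draw $\lceil K\log(8K/\varepsilon)\rceil$ reference segments. Join two references if $\widehat{\operatorname{dist}}\le\tau/2$, and take the connected components as speakers. Label a new thread by the reference nearest to its segment.

*Proof of Theorem 1:* Each appended test raises $\mathcal J$ by at least $\gamma^2/(32K)$. Since $\mathcal J\le K$, Step 2 is executed at most $I_0$ times. We cap every loop at its proved bound, so the resource bounds hold on every run.

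Only Step 4 adds probes, and hence $|\mathcal P|\le M^C\log(2/\varepsilon)$. This bound does not involve $d$ or $b$. Since $\tau^{-2}=O(K^\alpha\Delta^{-2})$, condition (2) gives the required bound on $\xi$ and leaves enough frames for (11).

The numbers of features, tests and trials are bounded by $(db\log(2/\varepsilon))^{O(1)}M^C$, as are the reciprocals of all required accuracies. Features are evaluated in their order of creation, with their values stored. Hoeffding's inequality makes all estimates accurate with probability at least $1-\varepsilon/4$, within the stated sample and time bounds.

Consider an execution of Step 2 at which two speakers have distance at most $\tau$. By Lemma 6 and a Chernoff bound, at least a fraction $q/2$ of the trials succeed, except with probability $\varepsilon/(4I_0)$. For this bound, count a trial with an inaccurate estimate as successful; such trials were excluded above.

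If Step 3 appends nothing, then all returned tests pass, by Lemma 1. Every successful trial therefore contains a splitting probe. Step 4 retains one except with probability $\varepsilon/(4K^2)$.

Distances never decrease, and each retained split moves a new pair of speakers above $6\tau$. There are fewer than $K^2$ pairs. So, when Step 5 is reached, all distinct speakers have distance greater than $\tau$.

Except with probability $\varepsilon/4$, all references are typical and every speaker occurs among them. By (10), typical segments have estimated distance at most $\tau/3$ when they share a speaker, and more than $2\tau/3$ otherwise. The components are therefore exactly the speakers. A new thread is labeled correctly whenever its segment is typical, which has probability at least $1-\varepsilon$. The failure probabilities during training sum to at most $\varepsilon$. ∎

## IV. Comparison with Supervised Discrimination

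Throughout this section, threads follow the model of Section II-A, with $w_c\ge1/K$, and $\alpha\in(0,1]$ is fixed.

### A. Pairwise Fisher Ratios

Let $\mathbf m_c$ and $\Sigma_c$ be the mean and covariance of $P_c$.

*Corollary 1:* Let $J\in(0,1]$ and $\mathcal E_c\|x\|^2\le4^b$ for all $c$. Suppose that for all $c\ne c'$ there is a unit vector $v$ such that $g=\langle v,\mathbf m_c-\mathbf m_{c'}\rangle$ satisfies
$$g\ge2^{-b},\qquad g^2\ge J\,v^\top(\Sigma_c+\Sigma_{c'})v.$$
Then the clustering guarantee of Theorem 1 holds for $m\ge CK^\alpha J^{-1}\log(K/\varepsilon)$, in time polynomial in $d$, $b$, $K$, $1/J$ and $\log(1/\varepsilon)$.

*Proof:* Replace disjoint blocks of $\lceil2/J\rceil$ frames by their averages. For these averages, the function
$$f(x)=\big\langle v,\,x-(\mathbf m_c+\mathbf m_{c'})/2\big\rangle/g$$
has means $\pm1/2$ under the two speakers. Its two variances sum to at most $1/2$. Hence $\mathcal E_c(1-f)^2+\mathcal E_{c'}(1+f)^2\le1$. Since $(1\mp2f)_+\le(1\mp f)^2$, the function $s=2f$ satisfies (1) with $\Delta=1$. The coefficient bound and Assumption 1b) hold with $2b+3$ in place of $b$. ∎

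The dependence on $J$ cannot be improved, even with labels.

*Proposition 1:* For every $k$ and $J$, there are $k$ equally likely speakers with all pairwise Fisher ratios equal to $J$ for which the following holds. Any rule that labels threads with error at most $1/2$ needs $m\ge J^{-1}\log(k/4)$, even if it knows the distributions.

*Proof:* Take $P_c=\mathcal N(\sqrt J e_c,I_k)$. Each has divergence $J/2$ from $\mathcal N(0,I_k)$, so a thread carries at most $mJ/2$ nats about its speaker. Fano's inequality gives $mJ/2+\log2\ge\frac12\log k$. ∎

### B. Separable Speakers

*Corollary 2:* Suppose that frames have integer coordinates of absolute value at most $2^b$, and that the supports of every two speakers are strictly separated by a hyperplane. Then the clustering guarantee holds for $m\ge CK^\alpha\log(K/\varepsilon)$, in time polynomial in $d$, $b$, $K$ and $\log(1/\varepsilon)$.

*Proof:* The inequalities $s\ge1$ on one support and $s\le-1$ on the other form a feasible system with integer coefficients. By Cramer's rule, it has a solution of norm $2^{O(d(b+\log d))}$. Apply Theorem 1 with $\Delta=1$. ∎

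### C. Gaussian Speakers

*Corollary 3:* Let the speakers be Gaussian, with means of norm at most $2^b$ and covariance eigenvalues in $[2^{-b},2^b]$. Suppose that their pairwise total variation distances are at least $\zeta>0$. Then the clustering guarantee holds for $m\ge CK^\alpha\zeta^{-2}\log(K/\varepsilon)$, in time polynomial in $d$, $b$, $K$, $1/\zeta$ and $\log(1/\varepsilon)$.

*Proof:* The log-likelihood ratio $s$ of two speakers is affine in the features $(x,xx^\top)$. Choose coordinates in which the speakers are products of $\mathcal N(u_i,\sigma_i)$ and of $\mathcal N(0,1)$, where $\sigma_i$ denotes a variance. The difference of the two means of $s$ is
$$g=\sum_ig_i,\qquad g_i=\tfrac12\big[\sigma_i+\sigma_i^{-1}-2+u_i^2(1+\sigma_i^{-1})\big].$$
The sum of its two variances is
$$\sum_i\Big[\frac{(\sigma_i-1)^2+(1-\sigma_i^{-1})^2}2+u_i^2(\sigma_i+\sigma_i^{-2})\Big]\le\sum_i2(\sigma_i+\sigma_i^{-1})g_i\le4g(g+1).$$
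Pinsker's inequality gives $g\ge4\zeta^2$, so the Fisher ratio is at least $g/(4g+4)\ge\zeta^2/5$. In the original coordinates, the coefficients of $s$ and the second moments of the features are at most $(d2^b)^{O(1)}$. Corollary 1 therefore applies with bit range $O(b+\log(d/\zeta))$. ∎

## V. Discussion

For independent single-speaker threads, labels are not needed to find, in polynomial time, the speakers that pairwise linear discriminants can distinguish. At constant error, the cost in thread length is at most a factor $O(K^\alpha)$ over the supervised worst case. No common covariance or rank condition is required. The FLsD criterion serves as the measure of progress throughout, while the features and the distance built from it are nonlinear.

The result has three limits. First, it assumes pure threads with independent frames, whereas the perturbation analysis of [1] allows dependence. Windows that cross a speaker change are not covered. Second, the exponent $2^{O(1/\alpha)}$ makes the algorithm a statement about what is computable in polynomial time, and we make no claim about its performance on audio. Third, we have not closed the gap between $K^\alpha$ and $\log K$. It remains open whether threads of length $J^{-1}\operatorname{polylog}K$ suffice in polynomial time under the hypotheses of Corollary 1.

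## Appendix

*Proof of Lemma 1:* Let $\mathbf t_c=e_c/\sqrt{w_c}\in\mathbb R^K$, and let $\mathbf t$ be this vector for the speaker of the frame $x$. Then
$$\mathcal E\|\mathbf t\|^2=k,\qquad \mathcal E_cg=\langle\mathbf t_c,\mathcal E[g\mathbf t]\rangle.$$
With $W=\mathcal E[F\mathbf t^\top]$, we have $S_b=WW^\top$. Completing the square gives
$$k-\mathcal J(F)=\min_B\big\{\mathcal E\|\mathbf t-B^\top F\|^2+\|B\|_{\rm F}^2\big\}.$$
Hence $0\le\mathcal J\le k$. The optimal predictor is $\psi=W^\top(S_m+I)^{-1}F$, and $\mathcal E\|\psi\|^2\le\mathcal J(F)$.

For a test $g$, let $e=\mathcal E[g(\mathbf t-\psi)]$. Giving $g$ the coefficient vector $e/2$ lowers the objective by at least $\|e\|^2/2$. Therefore
$$\mathcal J((F,g))-\mathcal J(F)\ge\|e\|^2/2.\tag{17}$$

Let $\hat S_m\succeq0$ and the symmetric matrix $\hat S_b$ have entrywise errors at most $\vartheta\le1$. Let $\hat W$ be an $r\times K$ factor of the positive semidefinite matrix of rank at most $K$ nearest to $\hat S_b$ in Frobenius norm. Then $Y=\hat W\hat W^\top$ satisfies $\|Y-S_b\|_{\rm F}\le2r\vartheta$. Minimizing over orthogonal matrices $O$,
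$$\begin{aligned}\min_O\|\hat W-WO^\top\|_{\rm F}^2&=\operatorname{tr}Y+\operatorname{tr}S_b-2\|Y^{1/2}S_b^{1/2}\|_*\\&\le\|Y^{1/2}-S_b^{1/2}\|_{\rm F}^2\le\|Y-S_b\|_*.\end{aligned}$$
Here $\|\cdot\|_*$ is the nuclear norm, and the last step is the Powers–Størmer inequality for positive semidefinite matrices [22].

Set $\phi=\hat W^\top(\hat S_m+I)^{-1}F$. Both inverse matrices have norm at most one, and $\|F\|,\|W\|\le\sqrt r$. Thus the minimizing $O$ satisfies $\sup_x\|\phi-O\psi\|=O(r^2\sqrt\vartheta)$. Choose $\vartheta$ so that this is at most $\gamma/(2\sqrt K)$, and put $a_c=O\mathbf t_c$. Then $\mathcal E\|\phi\|^2\le2K$, and
$$|\mathcal E_cg-\mathcal E[\rho_cg]|\le\sqrt K\|e\|+\gamma/2.$$
If (3) fails, then $\|e\|>\gamma/(2\sqrt K)$, and (17) gives the required gain. ∎

*Construction for (6):* This is a variant of the outlier removal in [19], [20]. Put $D=d+1$. Start with $R=R_0$ and $G=2^{-b-1}I$, and let $z=G(1,x)\mathbf 1_R$.

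Estimate $\mathcal E[zz^\top]$ by $\hat H$, within $\kappa/2$ in operator norm. If $\hat H+4^{-b}GG^\top\succeq\kappa I$, stop; the last condition in (6) holds. Otherwise a smallest unit eigenvector $v$ satisfies
$$\mathcal E\langle v,z\rangle^2+4^{-b}\|G^\top v\|^2\le2\kappa\le\frac1{4D}.$$
Remove from $R$ the points with $\langle v,z\rangle^2>1/(4D)$. Their probability is at most $8D\kappa$. Then set
$$G\leftarrow\frac{(I+vv^\top)G}{\sqrt{1+3/(4D)}}$$
and repeat.

Since $\|(I+vv^\top)z\|^2=\|z\|^2+3\langle v,z\rangle^2$, the bound $\|z\|\le1$ is preserved. The same identity, applied to $Gy$ with $\|y\|\le2^{-b}$, preserves $\|G\|\le2^b$.

Each step multiplies $\det G$ by at least $2e^{-3/8}>4/3$. The determinant starts at $2^{-(b+1)D}$ and never exceeds $2^{bD}$, so there are at most $8Db$ steps. The total probability removed is at most $64D^2b\kappa=\eta/(L\sqrt K)$. ∎
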